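# Sharp Finite-Sample Regret for Rating Aggregation under Participation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Kong and Liu (WWW 2025) study how to aggregate ratings on an $m$-point scale when each of $n$ raters reports with a rating-dependent probability of at least $q$. They prove that their Polarizing-Averaging Aggregator (PAA) is within $O(m^2\sqrt{\ln n/n})$ of the minimax regret when $m=o((n/\ln n)^{1/4})$.

We show that the true gap is $\Theta(m^2/n^2)$ for every $m$, and we find its leading constant. We also find the best constant achievable without knowing $n$. It is strictly smaller than that of PAA, and a damped average attains it.

For known $n$, we determine the minimax regret up to $O(m^2/n^3)$. When the target is the average of all $n$ ratings, we give an exactly minimax aggregator whenever $n(1-q)\ge 2+C/n$, for an absolute constant $C$. In that range the lower bound of Guo, Kong and Liu is the exact minimax value, and the constant $2$ is best possible for this conclusion.

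## 1 Introduction

An instructor opens her course evaluations and finds forty responses, half glowing and half scathing. She would like to know what the whole class thought. Part of her uncertainty would remain in a class of any size, because the silent students may differ from those who answered. Another part comes from having only forty answers. How should she account for both, and does it help to look up the enrollment?

Guo, Kong and Liu [1] model this as a game against nature and solve it in the limit of infinitely many raters. With finitely many raters, they give an error bound for one aggregator and numerical evidence for another. This paper gives sharp answers for the finite game.

### 1.1 Problem Statement

We rescale the ratings $1,\dots,m$ affinely onto a grid in $[-1,1]$ that contains both endpoints. **Multiplying any loss below by $(m-1)^2/4$ converts it to the original scale.**

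The ratings $x_1,\dots,x_n$ are drawn independently from a distribution with mean $\mu$. Rater $i$ independently reports ($o_i=1$) with probability $g(x_i)\in[q,1]$, and otherwise stays silent ($o_i=0$). The bound $q\in(0,1)$ is known. An *information structure* $\theta$ consists of the rating distribution and $g$. Put

$$y_i=o_ix_i,\quad S=\sum_i y_i,\quad N=\sum_i o_i,\quad K=n-N,\qquad \delta=\frac{1-q}{1+q},\quad A=1-\delta^2 .$$

Bars denote averages over all $n$ raters.

An aggregator $f$ is a function of the histogram of reported ratings. It may depend on $n$, and we call it *size-free* if it does not. There are two criteria:

$$R_n(f,\theta)=\mathbb E(f-\mu)^2-\mathbb E(\bar x-\mu)^2,\qquad Q_n(f,\theta)=\mathbb E(f-\bar x)^2 .$$

The regret $R$ is the one formally defined in [1]. The loss $Q$ is the one in the abstract of [1] and in its lower-bound computation. They differ for finite $n$, so we treat both. For $\mathcal L\in\{R,Q\}$, let

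$$V_n^{\mathcal L}=\inf_f\sup_\theta\mathcal L_n(f,\theta),\qquad \operatorname{gap}_n^{\mathcal L}(f)=\sup_\theta\mathcal L_n(f,\theta)-V_n^{\mathcal L}.$$

The infimum is over all aggregators. Unless stated otherwise, estimates hold for $n\ge n_0(q)$ with constants that depend only on $q$. No constant depends on $m$.

### 1.2 Summary of Results

**Known sample size.** Under $Q$, a rounded version of the Balanced Extremes Aggregator (BEA) of [1] is exactly minimax once $n(1-q)\ge2+C/n$ (Theorem 3.3). Under $R$, an explicit linear aggregator has gap $O(n^{-3})$. We obtain three terms of both minimax values (Theorem 3.5).

**Unknown sample size.** Our main result, Theorem 4.2, sharpens the finite-sample theorem of [1]. It gives the gap of PAA, and of a new Damped Average Aggregator (DAA), up to $O(n^{-3})$. Theorem 4.3 shows that no size-free aggregator has a better leading constant than DAA.

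On the original scale, the results compare as follows.

| | Guo, Kong and Liu [1] | This paper |
|---|---|---|
| Gap of PAA | $O(m^2\sqrt{\ln n/n})$ | $\Theta(m^2/n^2)$, exact constant |
| Range of $m$ | $o((n/\ln n)^{1/4})$ | all $m\ge2$ |
| Best size-free gap | no lower bound | $\Theta(m^2/n^2)$, exact constant |
| Gap with known $n$ | BEA evaluated numerically | $0$ under $Q$; $O(m^2/n^3)$ under $R$ |

## 2 Related Literature

**Robust rating aggregation.** The minimax regret approach to aggregation comes from Arieli, Babichenko and Smorodinsky [2]. The model, PAA, BEA, the limiting value $\delta^2$, and the two-point mixtures in our lower bounds are all due to [1]. We know of no later improvement of its finite-sample guarantee.

**Participation bias.** PAA is the midpoint of the bounds of Aronow and Lee [3], which are refined in [4, 5]. These bounds are expectiles [6], by the dual representation in [7]. The reporting model is a case of the realisable contamination model of Ma et al. [8], who study minimax rates. Dominitz and Manski [9] analyze midpoint predictors with missing outcomes, and Manski and Tabord-Meehan [10] compute worst-case errors of given estimators numerically.

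**Exact and higher-order minimax theory.** Reducing bounded observations to binary ones goes back to Hodges and Lehmann [11]. The averaged rounding that we use also appears in Sudijono, Dobriban and Tchetgen Tchetgen [12], who derive a second-order minimax expansion for randomized experiments. Casella and Strawderman [13] give the classical example of a two-point prior that is least favorable up to a threshold. Montiel Olea, Qiu and Stoye [14] localize at the least favorable point in partially identified treatment choice.

## 3 Rating Aggregation with Known Sample Size

Call a structure *one-sided* if its ratings are $\pm1$, with $g(1)=q$ and $g(-1)=1$. Let $\theta_\zeta$ be the one-sided structure whose reported ratings have mean $\zeta\in[-1,1]$. Its true mean and reporting probability are

$$U(\zeta)=\frac{\zeta+\delta}{1+\delta\zeta}\qquad\text{and}\qquad\frac{1-\delta}{1+\delta\zeta}.$$

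The *mirror image* of a structure is obtained by $x\mapsto-x$. We first write the two-point bound of [1] as an identity.

**Lemma 3.1.** *For $|\zeta|<1$, put $\lambda=\operatorname{artanh}\zeta$ and*

$$f^R_\zeta=U(\zeta)\tanh(\lambda S),\qquad f^Q_\zeta=\frac{S+K\tanh(\lambda S)}{n},\qquad B^{\mathcal L}_n(\zeta)=\mathcal L_n(f^{\mathcal L}_\zeta,\theta_\zeta).$$

*Let $\mathbb E_{\rm mix}$ refer to the equal mixture of $\theta_\zeta$ and its mirror image $\theta_\zeta^-$. Every aggregator $f$ satisfies*

$$\tfrac12\mathcal L_n(f,\theta_\zeta)+\tfrac12\mathcal L_n(f,\theta^-_\zeta)=B^{\mathcal L}_n(\zeta)+\mathbb E_{\rm mix}(f-f^{\mathcal L}_\zeta)^2. \tag{1}$$

In particular, $V_n^{\mathcal L}\ge B_n^{\mathcal L}(\zeta)$. The lower bound in [1, Corollary 3.3] is $\sup_\zeta B_n^Q(\zeta)$. For $m=2$, BEA is $f^Q_\zeta$ at the maximizing $\zeta$. We extend this binary rule to larger $m$ differently from [1].

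**Definition 3.2 (Rounded BEA).** Independently replace each reported rating by a random sign with the same mean, and let $S^\circ$ be the sum of these signs. The Rounded BEA with parameter $\zeta=\tanh\lambda$ is

$$f^{\rm RBEA}=\frac{S+K\,\mathbb E[\tanh(\lambda S^\circ)\mid\text{reports}]}{n}.$$

This aggregator is deterministic. The law of $S^\circ$ can be computed by convolution in $O(N^2)$ operations.

**Theorem 3.3 (Exact optimality).** *There is an absolute constant $C$ such that the following hold for all $n$, $m$ and $q$.*

1. *If $n(1-q)\ge2+C/n$, then $B_n^Q$ has a unique maximizer $\zeta^*$ in $(-1,1)$. The Rounded BEA with this parameter satisfies*
$$\sup_\theta Q_n(f^{\rm RBEA},\theta)=V_n^Q=B_n^Q(\zeta^*).$$
2. *If $n(1-q)\le2-C/n$, then $V_n^Q>\sup_\zeta B_n^Q(\zeta)$.*

**Proof sketch.** Rounding reduces the problem to binary ratings. On one-sided structures the loss is log-concave, so any critical point is a global maximum. A convexity argument shows that hiding both kinds of ratings does not help nature above the threshold. Below the threshold, hiding them equally does help. Complete proofs of all results are in Appendix A.

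The numerical study in [1] finds that BEA leaves the lower bound near $q=0.82$ for $n=10$ and near $q=0.91$ for $n=20$. Both points have $n(1-q)=1.8$, close to the threshold in the theorem.

**Example 3.4 (BEA itself can have a constant gap).** BEA imputes silent ratings from the counts of the two extreme ratings alone. Suppose everyone holds the second-highest rating, $m\ge4$ and $g\equiv q$. Then BEA imputes the midpoint of the scale, and its loss tends to $\big((1-q)\frac{m-3}{m-1}\big)^2$. This exceeds the optimal limit $\delta^2$ whenever $q(m-3)>2$.

For the regret $R$, we use the linear aggregator

$$f^{\rm lin}=c_n\bar y,\qquad c_n=\sqrt{n^2+2(n+1)(1+\delta)}-n .$$

**Theorem 3.5 (Minimax values).** *We have $\operatorname{gap}^R_n(f^{\rm lin})=O(n^{-3})$, and*

$$V_n^R=\delta^2+\frac{\delta A}{n}+\frac{A^2}{n^2}+O(n^{-3}),\qquad V_n^Q=\delta^2+\frac{\delta A}{n}+\frac{\delta^2(1-\delta)^2}{n^2}+O(n^{-3}).$$

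**Proof sketch.** The choice of $c_n$ makes $\theta_0$ the worst structure for $f^{\rm lin}$. At $\zeta=(1+\delta)/(\delta n)$, the last term in (1) is $O(n^{-3})$, which gives a matching lower bound. The value under $Q$ follows from (1) and Theorem 3.3.

## 4 Rating Aggregation with Unknown Sample Size

Let $\hat l$ and $\hat u$ be the smallest and largest weighted means of the reported ratings, over weights in $[q,1]$. As shown in [1], PAA outputs $(\hat l+\hat u)/2$. We let it output $0$ when nobody reports.

**Definition 4.1 (Damped Average Aggregator).**

$$f^{\rm DAA}=\frac{A\,S}{N+\beta^*},\qquad \beta^*=\frac{(1-\delta)(1+3\delta)}{2}.$$

DAA adds $\beta^*$ fictitious ratings at the midpoint of the scale, takes the average, and shrinks it by the factor $A$. Both PAA and DAA are size-free.

### 4.1 The gaps of PAA and DAA

Define

$$\Gamma_R=\delta(1+\delta)^2,\qquad\Gamma_Q=4\delta^3,\qquad\Delta=\frac{(1+2\delta+3\delta^2)^2}{8q}.$$

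**Theorem 4.2 (Main theorem).** *For $\mathcal L\in\{R,Q\}$, uniformly over $m\ge2$,*

$$\operatorname{gap}_n^{\mathcal L}(f^{\rm PAA})=\frac{\Gamma_{\mathcal L}+\Delta}{n^2}+O(n^{-3}),\qquad \operatorname{gap}_n^{\mathcal L}(f^{\rm DAA})=\frac{\Gamma_{\mathcal L}}{n^2}+O(n^{-3}).$$

**Proof sketch.** PAA is a smooth function of the reported mean plus a nonsmooth correction, which vanishes on binary ratings. Near the worst case, moving a distance $d$ from the one-sided structures lowers the squared bias by order $d$. It changes the sampling terms by only $O(d/\sqrt n)$. So it suffices to maximize over $\theta_\zeta$, where we expand the loss and compare it with the minimax value through (1).

For example, at $q=1/2$ DAA outputs $\frac89S/(N+\frac23)$. Its regret gap is asymptotic to $\frac{16}{27}n^{-2}$, against $\frac{43}{27}n^{-2}$ for PAA. This comparison concerns the overall worst case. PAA has the separate merit, proved in [1], of being optimal in the limit for each reported distribution.

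### 4.2 Optimality of DAA

A size-free aggregator can coincide with the optimal aggregator for any one value of $n$. A lower bound must therefore involve several sample sizes.

**Theorem 4.3.** *For $\mathcal L\in\{R,Q\}$, every size-free aggregator $f$ satisfies*

$$\liminf_{I\to\infty}\ \frac1I\sum_{n=I+1}^{2I}n^2\operatorname{gap}_n^{\mathcal L}(f)\ \ge\ \Gamma_{\mathcal L}.$$

*Hence the minimum of $\limsup_n n^2\operatorname{gap}_n^{\mathcal L}(f)$ over size-free $f$ is $\Gamma_{\mathcal L}$. DAA attains it and PAA does not.*

**Proof sketch.** By (1), a good aggregator must be close to a best response whose slope in $S$ depends on $n$. The number of reports determines $n$ only to within order $\sqrt n$. The resulting error in the slope costs $\Gamma_{\mathcal L}/n^2$.

## 5 Conclusion

On the original scale, PAA is within $\Theta(m^2/n^2)$ of optimal. The cost of not knowing the number of raters is asymptotically $(m-1)^2\Gamma_{\mathcal L}/(4n^2)$, and DAA pays only this cost.

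Three questions remain. We have not found an exactly minimax aggregator under $R$, or under $Q$ below the threshold. We have not computed the constant $C$. Finally, our expansions fix $q$ and do not cover the regime in which $nq$ stays bounded.

## A Omitted Proofs

For a structure $\theta$, write $\nu=\mathbb Ey$, $\omega=\mathbb Eo\ge q$ and $\zeta=\nu/\omega$. One-sided structures satisfy

$$\mu=\delta+(1+\delta)\nu,\qquad\omega=1-\delta-\delta\nu .$$

All our named aggregators are odd under mirroring, so they have the same loss on a structure and on its mirror image. For them, (1) holds with the left side and the expectation both evaluated at $\theta_\zeta$ alone.

### A.1 Proof of Lemma 3.1

The two structures have the same reporting probability, and the likelihood ratio of $\theta_\zeta$ to $\theta_\zeta^-$ is $e^{2\lambda S}$. Their posterior probabilities therefore differ by $\tanh(\lambda S)$.

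Every silent rating is $1$ under $\theta_\zeta$ and $-1$ under $\theta_\zeta^-$. Hence $f^R_\zeta$ and $f^Q_\zeta$ are the posterior means of $\mu$ and $\bar x$. Identity (1) is the orthogonality property of conditional expectation. ∎

### A.2 Proof of Theorem 3.3

Implied constants in this proof are absolute, except in (5). Either hypothesis forces $n$ to be large when $C$ is large.

**Step 1: reduction to binary ratings.** Round every rating, reported or not, to a sign $x_i^\circ$ with mean $x_i$. The pairs $(x_i^\circ,o_i)$ form a binary structure, because $\Pr[o_i=1\mid x_i^\circ]$ is an average of values of $g$. Moreover,

$$f^{\rm RBEA}-\bar x=\mathbb E\big[f_\zeta^Q(\text{rounded reports})-\bar x^\circ\ \big|\ (x_i,o_i)_{i\le n}\big].$$

By Jensen's inequality, it suffices to bound the loss of $f^Q_\zeta$ on binary structures.

**Step 2: one-sided structures.** Take $\lambda=s/n$ with $s\in[0,2]$. Put $W(t)=(1-\tanh t)^2$ and $S_k=y_1+\dots+y_k$. Parametrize one-sided structures by $p=\Pr[x=1]$. Then $\nu=(1+q)p-1$, and a rater is silent with probability $\kappa=(1-q)p$.

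Let $r_s(p)$ be $n^2$ times the loss of $f^Q_{\tanh\lambda}$, and let $G_k(p)=\mathbb EW(\lambda S_k)$. Writing $K^2=K+K(K-1)$ gives

$$r_s(p)=\mathbb E[K^2W(\lambda S)]=n\kappa\,G_{n-1}(p)+n(n-1)\kappa^2G_{n-2}(p). \tag{2}$$

We claim that, for $k\in\{n-1,n-2\}$ and $j\in\{0,1,2\}$,

$$G_k^{(j)}(p)=\frac{d^j}{dp^j}W(s\nu)+O(1/n). \tag{3}$$

Let $w(i)=W(\lambda i)$ and $\nabla w(i)=qw(i+1)+(1-q)w(i)-w(i-1)$. The law of each $y_i$ is affine in $p$, so

$$G_k^{(j)}=\frac{k!}{(k-j)!}\,\mathbb E\nabla^jw(S_{k-j}).$$

Taylor's formula gives $\nabla^jw(i)=((1+q)\lambda)^jW^{(j)}(\lambda i)+O(\lambda^{j+1})$. Also, $\lambda S_{k-j}$ has mean $s\nu+O(1/n)$ and variance $O(1/n)$. This proves (3).

The function $W$ is bounded below on $[-2,2]$. So $\varrho=G_{n-1}/G_{n-2}$ equals $1+O(1/n)$, and $\varrho',\varrho''=O(1/n)$. With $\ell=(n-1)(1-q)$,

$$\log r_s=\text{const}+\log p+\log(\varrho+\ell p)+\log G_{n-2}.$$

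Since $(\log W)'=-2(1+\tanh)$ is decreasing, we obtain $(\log r_s)''\le-1+O(1/n)<0$. We also obtain

$$(\log r_s)'=\frac1p+\frac{\ell}{\varrho+\ell p}-2s(1+q)\big(1+\tanh(s\nu)\big)+O(1/n). \tag{4}$$

Evaluate (4) at the structure $\theta_{\tanh(s/n)}$. There $\nu=O(1/n)$ and $1/p=1+q+O(1/n)$, and the second term lies in $[0,1/p]$. The result is continuous in $s$, positive at $s=0$ and negative at $s=2$. It therefore vanishes at some $s^*\in(0,2)$.

Put $\zeta^*=\tanh(s^*/n)$. By log-concavity,

$$\max_p r_{s^*}(p)=n^2B_n^Q(\zeta^*)=:v .$$

For fixed $q$, the second term of (4) is $1/p+O_q(1/n)$ at this structure. We record for later use that

$$s^*=1+O_q(1/n). \tag{5}$$

Now assume $n(1-q)\ge2+C/n$, and let $t=n\delta\ge1+C/(2n)$. Applying (1) at $\zeta=0$ gives

$$v\ge n^2B_n^Q(0)=\mathbb E_{\theta_0}K^2=t+t^2(1-1/n)\ge2+\frac{C/2-1}{n}. \tag{6}$$

**Step 3: all binary structures.** Fix a binary structure and take $\lambda=s^*/n$. Let $K_\pm$ count the silent ratings equal to $\pm1$, and put $X_\pm=K_\pm(1\mp\tanh(\lambda S))$. Then

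$$n(\bar x-f^Q_{\zeta^*})=X_+-X_- .$$

Couple the reports through common uniform variables. Lowering $g(1)$ to $q$ and raising $g(-1)$ to $1$ can only increase $K_+$ and decrease $S$. Hence $\mathbb EX_+^2\le\max_pr_{s^*}(p)=v$. By symmetry, $\mathbb EX_-^2\le v$.

Let $T_k=\tanh(\lambda S_k)$ and $\alpha_\pm=\Pr[x=\pm1,\ o=0]$. Define

$$a_\pm=\alpha_\pm\sqrt{n(n-1)\,\mathbb E(1\mp T_{n-2})^2},\qquad c_\pm=\sqrt{\frac n{n-1}}\;\frac{\mathbb E(1\mp T_{n-1})^2}{\sqrt{\mathbb E(1\mp T_{n-2})^2}},$$

$$\rho=\frac{\mathbb E(1-T_{n-2}^2)}{\sqrt{\mathbb E(1-T_{n-2})^2\;\mathbb E(1+T_{n-2})^2}}\in(0,1].$$

As in (2), $\mathbb EX_\pm^2=a_\pm^2+c_\pm a_\pm$ and $\mathbb EX_+X_-=\rho a_+a_-$. Therefore

$$n^2Q_n=a_+^2+c_+a_++a_-^2+c_-a_--2\rho a_+a_- . \tag{7}$$

The mean and variance estimates for $\lambda S_k$ hold for this structure too. They give $c_\pm=1\mp\tanh(s^*\nu)+O(1/n)$ and $\rho=1-O(1/n)$.

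Hold $c_\pm$ and $\rho$ fixed. Then (7) is a convex function of $(a_+,a_-)$. The constraints $\mathbb EX_\pm^2\le v$ confine this point to the rectangle

$$0\le a_\pm\le a_\pm^0:=\sqrt v\,\exp\Big(-\operatorname{arsinh}\frac{c_\pm}{2\sqrt v}\Big).$$

At the four corners, (7) equals $0$, $v$, $v$ and $2v-2\rho a_+^0a_-^0$. Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ and $c_++c_-=2+O(1/n)$ yield

$$\frac{2\rho a_+^0a_-^0}{v}\ge\big(1-O(1/n)\big)\cdot2\exp\Big(-2\operatorname{arsinh}\frac1{2\sqrt v}\Big).$$

The function $2\exp(-2\operatorname{arsinh}(1/(2\sqrt v)))$ increases with $v$. At $v=2$ it equals $1$ and has positive derivative. By (6), the right side is at least $1$ when $C$ is large enough.

So all four corner values are at most $v$, and $n^2Q_n\le v$. With Step 1 and Lemma 3.1, this proves the equalities in part 1. For $\zeta\ne\zeta^*$, the rules $f^Q_\zeta$ and $f^Q_{\zeta^*}$ differ with positive probability. Hence (1) gives

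$$B_n^Q(\zeta)<Q_n(f^Q_{\zeta^*},\theta_\zeta)\le B_n^Q(\zeta^*),$$

which proves uniqueness.

**Step 4: below the threshold.** Again let $t=n\delta$, so that $n\kappa=t(1+\nu)$ on one-sided structures. Choose $s=(1+2t)/(2+2t)$. By (2) and (3),

$$r_s(p)\le\big(1+O(1/n)\big)\,t(1+\nu)\big(1+t(1+\nu)\big)W(s\nu).$$

The function of $\nu$ on the right is log-concave and, by the choice of $s$, stationary at $\nu=0$. Lemma 3.1 therefore gives

$$n^2\sup_\zeta B_n^Q(\zeta)\le\big(1+O(1/n)\big)\,t(1+t).$$

Now take uniform ratings on $\pm1$ and $g\equiv q$. Given the reports, the silent ratings are independent fair signs. Hence $n^2V_n^Q\ge\mathbb EK=t(1+q)$.

If $n(1-q)\le2-C/n$, then $q\ge1-2/n$ and $t\le1-(C-2)/(2n)$. For large $C$, the lower bound strictly exceeds the upper bound. ∎

### A.3 Two auxiliary lemmas

Write $g(x)=(1-\delta\sigma(x))/(1+\delta)$ with $\sigma(x)\in[-1,1]$, and define

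$$D=\mathbb E[1-x\sigma(x)],\qquad d=U(\zeta)-\mu,\qquad M(\theta)=\big(\mathbb Ex^j,\ \mathbb E\,ox^j\big)_{0\le j\le4}.$$

One-sided structures have $D=d=0$.

**Lemma A.1.** *Every structure $\theta$ satisfies the following.*

1. $\mu-(1+\delta)\nu=\delta(1-D)$ *and* $\mathbb E(1-x^2)\le2D$.
2. *If $\theta'$ is the one-sided structure with mean $\mu$, then $|M(\theta)-M(\theta')|=O(D)$.*
3. $d\ge0$. *If $|\zeta|\le1/2$, then $D=O(d)$ and $|M(\theta)-M(\theta_\zeta)|=O(d)$.*

*Proof.* Pointwise, $1-x\sigma\ge\max\{1-|x|,\,|x-\sigma|\}$. Part 1 follows from this and $\nu=\mathbb E[xg(x)]$.

In each coordinate of $M(\theta)$, replace $\sigma(x)$ by $x$ and then $x^2$ by $1$. This costs $O(D)$ and leaves a fixed affine function of $\mu$. It costs nothing on one-sided structures. Part 2 follows.

The identity $\mathbb E[g(x)(x-\zeta)]=0$ reads $\mu-\zeta=\delta\,\mathbb E[\sigma(x)(x-\zeta)]$. Hence

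$$(1+\delta\zeta)\,d=\delta\,\mathbb E\big[1-x\sigma+\zeta(\sigma-x)\big]\ge\delta(1-|\zeta|)D.$$

Since the means of $\theta'$ and $\theta_\zeta$ differ by $d$, part 3 follows. ∎

We use a standard fact about averages of bounded i.i.d. vectors, obtained by expanding the product. A centered mixed moment of degree $j$ is $O(n^{-\lceil j/2\rceil})$. It is a polynomial in $1/n$ whose coefficients are polynomials in the moments of one summand up to degree $j$.

Let $\Omega=\{(\bar y,\bar o):|\bar y|\le\bar o,\ q/2\le\bar o\le1\}$. Say that a uniformly bounded sequence of aggregators has *tilt* $\vartheta$ if, on $\Omega$, it equals a function $H_n(\bar y,\bar o)$ with these properties:

- $H_n$ is odd in $\bar y$ and has uniformly bounded derivatives up to order four.
- $\partial_1H_n(0,1-\delta)=1+\delta+O(1/n)$.
- $\partial_1\partial_2H_n(0,1-\delta)=-\vartheta+O(1/n)$.

**Lemma A.2.** *If $f$ and $f'$ have tilts $\vartheta$ and $\vartheta'$, and $\zeta=O(1/n)$, then*

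$$\mathbb E_{\theta_\zeta}(f-f')^2=\frac{(\vartheta-\vartheta')^2\,\delta(1-\delta)^2}{n^2}+O(n^{-3}).$$

*Proof.* Put $\bar v=\bar o-(1-\delta)$. Taylor's formula and oddness give

$$f-f'=(\vartheta'-\vartheta)\bar y\bar v+\frac{a\bar y+a'\bar y\bar v}{n}+P_3(\bar y,\bar v)+O(\bar y^4+\bar v^4).$$

Here $a$, $a'$ and the coefficients of the homogeneous cubic $P_3$ are bounded. The formula also holds off $\Omega$, since $|\bar v|\ge q/2$ there.

Both $\bar y$ and $\bar v$ have mean $O(1/n)$, so a monomial of degree $j$ in them has expectation $O(n^{-\lceil j/2\rceil})$. After squaring, every term except the square of the first contributes $O(n^{-3})$. Finally, $\operatorname{Cov}(y,o)=O(1/n)$, so

$$\mathbb E\,\bar y^2\bar v^2=\frac{\operatorname{Var}y\,\operatorname{Var}o}{n^2}+O(n^{-3})=\frac{\delta(1-\delta)^2}{n^2}+O(n^{-3}).\qquad∎$$

From now on, put $\epsilon=0$ and $\zeta_n=(1+\delta)/(\delta n)$ under $R$. Put $\epsilon=1$ and $\zeta_n=\zeta^*$ under $Q$. By (5), in both cases

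$$\zeta_n=\frac{1+\delta-\epsilon}{\delta n}+O(n^{-2}).$$

The formulas in Lemma 3.1 then show that $f_n^*:=f^{\mathcal L}_{\zeta_n}$ has tilt $\epsilon$.

### A.4 Proof of Theorem 3.5

Write $c_n=1+\delta+\eta$. Then $\eta^2+2(n+1+\delta)\eta=A$, so $0<\eta<A/(2n)$ and $\eta=A/(2n)+O(n^{-2})$. In particular, $f^{\rm lin}$ has tilt $0$.

By Lemma A.1,

$$R_n(f^{\rm lin},\theta)=(\mu-c_n\nu)^2+\frac{c_n^2\operatorname{Var}y-\operatorname{Var}x}{n}=\delta^2(1-D)^2+\frac{P_n(M(\theta))}{n},$$

where $P_n$ is a quadratic polynomial with bounded coefficients. Mirroring changes the sign of $1-D$, so we may assume $D\le1$. Then

$$R_n(f^{\rm lin},\theta)\le R_n(f^{\rm lin},\theta')-\delta^2D+O(D/n).$$

For large $n$, it therefore suffices to consider one-sided structures.

On these structures the regret is quadratic in $\nu$. Its linear coefficient is $-\frac\delta n\big(2n\eta+c_n^2-2(1+\delta)\big)=0$. Thus

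$$R_n(f^{\rm lin},\theta_\zeta)=\delta^2+\frac{c_n^2(1-\delta)-A}{n}+\eta\Big(\eta-\frac{c_n+1+\delta}{n}\Big)\nu^2 .$$

The coefficient of $\nu^2$ is negative and $O(n^{-2})$. So the maximum is at $\nu=0$, where it equals $\delta^2+\delta A/n+A^2/n^2+O(n^{-3})$. The value at any $\zeta=O(1/n)$ is within $O(n^{-4})$ of this maximum.

By (1) and Lemma A.2, $B_n^R(\zeta_n)=R_n(f^{\rm lin},\theta_{\zeta_n})-O(n^{-3})$. This proves both claims about $R$.

For $Q$, one-sided structures have $\mathbb E[y\mid x]=(x-\delta)/(1+\delta)$. Hence, at $\theta_{\zeta_n}$,

$$Q_n(f^{\rm lin})-R_n(f^{\rm lin})=-\frac2n\operatorname{Cov}(c_ny-x,\,x)=-\frac{2\eta(1-\mu^2)}{(1+\delta)n}=-\frac{A(1-\delta)}{n^2}+O(n^{-3}).$$

By Theorem 3.3, (1) and Lemma A.2,

$$V_n^Q=Q_n(f^{\rm lin},\theta_{\zeta_n})-\frac{\delta(1-\delta)^2}{n^2}+O(n^{-3}).$$

The coefficient of $n^{-2}$ is therefore $A^2-A(1-\delta)-\delta(1-\delta)^2=\delta^2(1-\delta)^2$. ∎

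We have also shown that, under both criteria,

$$V_n^{\mathcal L}=B_n^{\mathcal L}(\zeta_n)+O(n^{-3}). \tag{8}$$

### A.5 Proof of Theorem 4.2

Let $f$ be PAA or DAA. Take $(\gamma,\beta)=(\delta^2,0)$ for PAA and $(\gamma,\beta)=(0,\beta^*)$ for DAA. With $z=S/N$, put

$$\phi(z)=\frac{Az}{1-\gamma z^2},\qquad h=\phi(z)\frac{N}{N+\beta},\qquad\psi=U-\phi .$$

Set $z=h=\hat l=\hat u=0$ when $N=0$. For DAA, $f=h$.

Direct calculation gives $\psi(\zeta)=\delta-A\delta\zeta^2/(1-\delta^2\zeta^2)$ for PAA and $\psi(\zeta)=\delta-A\delta\zeta^2/(1+\delta\zeta)$ for DAA. In both cases,

$$\psi(\zeta)\le\delta-\tfrac12A\delta\zeta^2,\qquad\psi(\zeta)^2=\delta^2-2A\delta^2\zeta^2+O(|\zeta|^3). \tag{9}$$

**Step 1: decomposition of PAA.** Let $\hat{\mathbb E}$ average over the reported ratings. Rescaling the weights to $[1-\delta,1+\delta]$ shows that $\hat u$ and $\hat l$ are the roots in $e$ of

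$$\hat{\mathbb E}\big[x-e\pm\delta|x-e|\big]=0, \tag{10}$$

with the plus sign for $\hat u$. Define

$$J(x,e)=\min\Big\{\frac{1-e}{1-x},\frac{1+e}{1+x}\Big\}\quad\text{for }|x|<1,\qquad J(\pm1,e)=0.$$

Then $|x-e|=1-xe-(1-x^2)J(x,e)$. On $[-1,1]$, the function $J(x,\cdot)$ is concave with values in $[0,1]$. Consequently,

$$|J(x,e)-J(x,e_0)|\le\frac{|e-e_0|}{1-|e_0|}. \tag{11}$$

Write $U_-(z)=(z-\delta)/(1-\delta z)$. Substituting into (10) gives

$$\hat u=U(z)-\frac{\delta\,\hat{\mathbb E}[(1-x^2)J(x,\hat u)]}{1+\delta z},\qquad \hat l=U_-(z)+\frac{\delta\,\hat{\mathbb E}[(1-x^2)J(x,\hat l)]}{1-\delta z}. \tag{12}$$

Since $(U+U_-)/2=\phi$ for PAA,

$$f^{\rm PAA}-h=\hat{\mathbb E}\big[(1-x^2)\Psi(x;z,\hat l,\hat u)\big],\qquad \Psi(x;z,l,u)=\frac\delta2\Big(\frac{J(x,l)}{1-\delta z}-\frac{J(x,u)}{1+\delta z}\Big). \tag{13}$$

In particular, $f=h$ on binary ratings. The same formulas hold for the population values $\zeta,l,u$, computed from the law of $x$ given $o=1$. Reweighting that law by $1/g$ recovers the true distribution, so $l\le\mu\le u$.

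**Step 2: localization.** Multiply the left side of (10) by $\bar o$. The result decreases in $e$ at rate at least $(1-\delta)\bar o$. At the population root, it is an average of $n$ bounded, centered, independent variables. Also, $\Pr[\bar o<q/2]$ is exponentially small in $n$. It follows that, uniformly in $\theta$,

$$(z,\hat l,\hat u,\bar x)=(\zeta,l,u,\mu)+O(n^{-1/2})\quad\text{in }L^2. \tag{14}$$

One rater changes these averages by $O(1/n)$. So (14) also holds conditionally on $o_1=1$ and any value of $x_1$. Under this conditioning $1/\bar o\le n$, and hence $1/\bar o=1/\omega+O(n^{-1/2})$ in $L^2$.

Let $F=(l+u)/2$ for PAA and $F=\phi(\zeta)$ for DAA, and put $b=\mu-F$. By (14), $\mathcal L_n(f,\theta)=b^2+O(n^{-1/2})$. Moreover,

$$b\le\psi(\zeta)-d/2 . \tag{15}$$

For DAA, this holds because $b=\psi(\zeta)-d$. For PAA, it follows from $u\ge\mu=U(\zeta)-d$ and from $l\ge U_-(\zeta)$, which is given by (12).

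At $\theta_0$ we have $b=\delta$. After mirroring, we may therefore restrict the supremum to structures with $b\ge\delta-O(n^{-1/2})$. Fix a small $\zeta_0\in(0,1/2]$ depending only on $q$. For large $n$, (9) and (15) show that all these structures have $|\zeta|\le\zeta_0$ and $b\ge\delta/2$.

**Step 3: reduction to one-sided structures.** Fix such a structure. Let $\tau=\mu$ under $R$ and $\tau=\bar x$ under $Q$.

On $\Omega$, the quantity $(h-\tau)^2$ is a smooth function of $(\bar y,\bar o,\bar x,1/n)$. The complement of $\Omega$ has exponentially small probability. Expand to degree five around $(\nu,\omega,\mu,0)$ and apply the moment fact of A.3. Uniformly over all structures,

$$\mathcal L_n(h,\theta)=(\mu-\phi(\zeta))^2+\frac{r_1(M(\theta))}{n}+\frac{r_2(M(\theta))}{n^2}+O(n^{-3}). \tag{16}$$

The functions $r_1,r_2$ do not depend on $m$. They are smooth, and hence Lipschitz, on the compact convex set of moment vectors of structures on $[-1,1]$. Lemma A.1 now gives

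$$\mathcal L_n(h,\theta)-\mathcal L_n(h,\theta_\zeta)=(\mu-\phi(\zeta))^2-\psi(\zeta)^2+O(d/n)+O(n^{-3}). \tag{17}$$

For PAA, (13) and exchangeability give

$$\mathcal L_n(f,\theta)-\mathcal L_n(h,\theta)=\mathbb E\Big[o_1(1-x_1^2)\cdot\frac{\Psi(x_1;z,\hat l,\hat u)\,(f+h-2\tau)}{\bar o}\Big],$$

where the integrand is $0$ if $o_1=0$. By (12), $l$ and $u$ lie in $[U_-(-1/2),U(1/2)]$, which is bounded away from $\pm1$.

Condition on $o_1=1$ and $x_1$. By (11) and the conditional form of (14), the fraction has expectation

$$\frac{\Psi(x_1;\zeta,l,u)\,(F+\phi(\zeta)-2\mu)}{\omega}+O(n^{-1/2}),$$

uniformly in $x_1$. Integrate, using the population form of (13) and $\mathbb E(1-x^2)=O(d)$. This gives

$$\mathcal L_n(f,\theta)-\mathcal L_n(h,\theta)=b^2-(\mu-\phi(\zeta))^2+O(d/\sqrt n). \tag{18}$$

For DAA, (18) holds trivially.

By (15) and $b\ge\delta/2$, we have $b^2-\psi(\zeta)^2\le-\delta d/2$. Adding (17) and (18) yields

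$$\mathcal L_n(f,\theta)\le\mathcal L_n(h,\theta_\zeta)-\frac{\delta d}{2}+O(d/\sqrt n)+O(n^{-3}).$$

Since $f=h$ on one-sided structures, we conclude that

$$\sup_\theta\mathcal L_n(f,\theta)=\max_{|\zeta|\le\zeta_0}\mathcal L_n(h,\theta_\zeta)+O(n^{-3}). \tag{19}$$

**Step 4: maximization over $\zeta$.** Under $\theta_\zeta$ and given $N$, the variable $z$ is an average of $N$ independent signs with mean $\zeta$. Evaluating $\phi$ and its derivatives at $\zeta$, we have, up to $o(1/n)$,

$$\mathbb Eh=\phi+\frac{\frac12(1-\zeta^2)\phi''-\beta\phi}{n\omega},\qquad\operatorname{Var}h=\frac{(1-\zeta^2)\phi'^2}{n\omega},\qquad\operatorname{Cov}(h,\bar x)=\frac{(1-\zeta^2)\phi'}{n}.$$

Also $Q_n=R_n+2\operatorname{Var}\bar x-2\operatorname{Cov}(h,\bar x)$. So the coefficient $r_1$ in (16), as a function of $\zeta$, is

$$r_1=\frac{1+\delta\zeta}{1-\delta}\Big[(1-\zeta^2)(\phi'^2-\psi\phi'')+2\beta\psi\phi\Big]-(1-U^2)+2\epsilon\Big[1-U^2-(1-\zeta^2)\phi'\Big].$$

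Using $\phi=A\zeta+A\gamma\zeta^3+O(|\zeta|^5)$ and $1-U^2=A-2\delta A\zeta+O(\zeta^2)$, we obtain

$$r_1'(0)=\delta A\Big(3+\delta-4\epsilon+\frac{2\beta-6\gamma}{1-\delta}\Big).$$

Let $\Phi_n=\psi^2+r_1/n+r_2/n^2$. For small $\zeta_0$ and large $n$, it is uniformly strongly concave on $[-\zeta_0,\zeta_0]$. Since $\Phi_n'(0)=O(1/n)$, its maximizer is $O(1/n)$. For $\zeta=O(1/n)$, (9) gives

$$\Phi_n(\zeta)=\Phi_n(0)+r_1'(0)\zeta/n-2A\delta^2\zeta^2+O(n^{-3}).$$

Completing the square, we find that, up to $O(n^{-3})$,

$$\max\Phi_n-\Phi_n(\zeta_n)=\frac{\big(r_1'(0)/n-4A\delta^2\zeta_n\big)^2}{8A\delta^2}=\frac{A}{8n^2}\Big(1+3\delta+\frac{6\gamma-2\beta}{1-\delta}\Big)^2. \tag{20}$$

The last expression is $0$ for DAA and $\Delta/n^2$ for PAA.

Finally, $\partial_1h(0,\bar o)=A/(\bar o+\beta/n)$, so $h$ has tilt $(1+\delta)/(1-\delta)$. Put $\chi=1+\delta-\epsilon(1-\delta)$, and note that $\delta\chi^2=\Gamma_{\mathcal L}$. By (1), (8) and Lemma A.2,

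$$\mathcal L_n(h,\theta_{\zeta_n})=V_n^{\mathcal L}+\frac{\Gamma_{\mathcal L}}{n^2}+O(n^{-3}).$$

Combining this with (16), (19) and (20) proves the theorem. ∎

### A.6 Proof of Theorem 4.3

By (1) and (8), with the mixture taken at $\zeta_n$,

$$\operatorname{gap}_n^{\mathcal L}(f)\ge\mathbb E_{\rm mix}(f-f_n^*)^2-O(n^{-3}). \tag{21}$$

Under $\theta_0$, we have $N\sim\mathrm{Bin}(n,1-\delta)$. Given $N=k$, the reports are $k$ fair signs, whatever $n$ is.

Put $n_k=k/(1-\delta)$ and $\xi=(n-n_k)/\sqrt{n_k}$. Fix $\Lambda>0$, and call the pair $(n,k)$ *typical* if $|\xi|\le\Lambda$. The estimates below are uniform over typical pairs, with constants that may depend on $\Lambda$.

**Step 1: change of measure.** The likelihood ratio of the reports under the mixture, relative to $\theta_0$, is

$$\frac{(1+\zeta_n)^K(1-\zeta_n^2)^{N/2}}{(1+\delta\zeta_n)^n}\,\cosh(S\operatorname{artanh}\zeta_n).$$

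If $(n,N)$ is typical, then $K=\delta n+O(\sqrt n)$. Since $\zeta_n=O(1/n)$, the ratio is then at least $1-O(n^{-1/2})$.

**Step 2: comparison of slopes.** Define

$$b_k=\tfrac1k\,\mathbb E_{\theta_0}[fS\mid N=k],\qquad b_{n,k}=\tfrac1k\,\mathbb E_{\theta_0}[f_n^*S\mid N=k].$$

Because $f$ is size-free, $b_k$ does not depend on $n$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{\theta_0}\big[(f-f_n^*)^2\mid N=k\big]\ge k(b_k-b_{n,k})^2 .$$

The formulas for $f_n^*$ give

$$f_n^*=\bar y\,\big[1+\delta-\epsilon(\bar o-1+\delta)\big]+O\big(|\bar y|/n+|\bar y|^3\big).$$

Since $\mathbb E_{\theta_0}[S^4\mid N=k]\le3k^2$, typical pairs satisfy

$$b_{n,k}=\frac{1+\delta-\epsilon(k/n-1+\delta)}{n}+O(n^{-2})=\frac{1+\delta}{n_k}-\frac{\chi\xi}{n_k^{3/2}}+O(n^{-2}).$$

Put $a_k=n_k^{3/2}\big(b_k-(1+\delta)/n_k\big)$ and $\pi_k(n)=(1-\delta)\Pr[\mathrm{Bin}(n,1-\delta)=k]$. For typical pairs, $n^2k/n_k^3\to1-\delta$. So (21) and Step 1 give

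$$n^2\operatorname{gap}_n^{\mathcal L}(f)\ge(1-o(1))\sum_{k:\,(n,k)\text{ typical}}\pi_k(n)\big(a_k+\chi\xi+o(1)\big)^2-O(1/n). \tag{22}$$

**Step 3: averaging over $n$.** Consider independent trials with success probability $1-\delta$. Then $\pi_k(n)$ is the probability that success number $k+1$ occurs at trial $n+1$, so $\pi_k$ is a probability distribution in $n$.

By the central limit theorem for sums of geometric variables, $\xi$ converges in law under $\pi_k$ to $Z\sim\mathcal N(0,\delta/(1-\delta))$ as $k\to\infty$. Its moments of orders $0$, $1$ and $2$ on $\{|\xi|\le\Lambda\}$ converge as well. Minimizing over $a_k$ therefore gives

$$\sum_{n:\,(n,k)\text{ typical}}\pi_k(n)\big(a_k+\chi\xi+o(1)\big)^2\ge\chi^2\,\mathbb E\big[Z^2\mathbf 1_{|Z|\le\Lambda}\big]-o(1).$$

Here the $o(1)$ inside the square is removed by the triangle inequality in $L^2(\pi_k)$.

There are $(1-\delta)I-O(\sqrt I)$ values of $k$ whose typical partners $n$ all lie in $(I,2I]$. Sum (22) over $n\in(I,2I]$ and keep only those $k$. We obtain

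$$\liminf_{I\to\infty}\frac1I\sum_{n=I+1}^{2I}n^2\operatorname{gap}_n^{\mathcal L}(f)\ge(1-\delta)\chi^2\,\mathbb E\big[Z^2\mathbf 1_{|Z|\le\Lambda}\big].$$

As $\Lambda\to\infty$, the right side tends to $\delta\chi^2=\Gamma_{\mathcal L}$. The statements about DAA and PAA now follow from Theorem 4.2. ∎
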